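# Stability of a wave–heat system whose time scales vary arbitrarily in time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the boundary-coupled wave–heat system of Arias, Cerpa and Marx, and let the factor $\varepsilon$ multiplying the time derivative in the heat equation be any positive function of time with $1/\varepsilon$ locally integrable. Let $a>0$ be the boundary damping, $c>0$ the Robin coefficient and $k\neq0$ the static gain of the loop. If $a\ge 1/10$ or $k<0$, we prove that solutions decay uniformly with respect to the function $\varepsilon$ if and only if $-\min\{1,a\}<k<1$. Below this interval, a periodic $\varepsilon$ with two values produces exponential growth, and this can happen although every constant $\varepsilon$ gives a stable system. For weaker damping and $0<k<1$, we prove stability when $k\le 10a(1+2/c)$ and instability under periodic switching when $k\ge 40a(1+2/c)$, leaving the intermediate range open. We also show that no coercive quadratic Lyapunov functional is common to all $\varepsilon$.

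## 1 Introduction

Couplings of heat and wave equations are basic models in thermoelasticity and fluid–structure interaction. Their long-time behaviour is studied in [18], and recent control results for cascades can be found in [6, 14]. When one component is much faster than the other, the singular perturbation method [11] seeks to deduce stability from that of two uncoupled subsystems. In infinite dimensions this may fail [3, 17], although there are positive results for several classes of systems, see for instance [12, 15].

Arias, Cerpa and Marx [1] applied the method to a wave equation and a heat equation connected in a loop through their boundaries. They also found that, for a weak enough coupling, this system is stable for *every* constant ratio $\varepsilon$ of the time scales. Since $1/\varepsilon$ is a diffusivity, which may change during the evolution, it is natural to ask which couplings remain stable when $\varepsilon$ depends on time. We therefore study

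$$
\begin{cases}
u_{tt}=u_{xx},\qquad \varepsilon(t)\,p_t=p_{xx}, & (x,t)\in(0,1)\times(0,\infty),\\
u(0,t)=0,\qquad u_x(1,t)=-a\,u_t(1,t)+b\,p(0,t), & t>0,\\
p_x(0,t)=c\,p(0,t),\qquad p_x(1,t)=d\,u(1,t), & t>0,\\
(u,u_t,p)(\cdot,0)=(u_0,u_1,p_0).
\end{cases}\tag{1}
$$

Throughout the paper $a,c>0$ and $bd\ne0$; for $bd=0$ the system is a cascade of two stable equations. We write
$$k=\frac{bd}{c},\qquad \nu=1+\frac2c .$$
The state $X=(u,u_t,p)$ belongs to $\mathcal H=H^1_L(0,1)\times L^2(0,1)\times H^1(0,1)$, where the subscript $L$ means $u(0)=0$.

Related questions have been studied in finite dimensions. Stability for all constant ratios of time scales leads to $D$-stability [10], and arbitrarily varying update rates appear in chaotic relaxation [4]. The closest work is that of Haidar, Chitour, Daafouz, Mason and Sigalotti [7], who treat switched ODEs in which slow and fast variables exchange their roles. For hyperbolic–parabolic loops with time-independent coefficients, Karafyllis and Krstic [8] obtain sufficient conditions, independent of the transport speed, by a small-gain argument in the sup norm. We are not aware of an exact stability region for a PDE loop with a freely varying ratio of time scales.

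We call $\varepsilon:[0,\infty)\to(0,\infty)$ *admissible* if it is measurable and $1/\varepsilon$ is locally integrable. The heat equation then runs on the clock
$$\tau(t)=\int_0^t\frac{ds}{\varepsilon(s)}.\tag{2}$$
Decay can only be expected when both $t$ and $\tau$ advance. Set $t_0=0$, and let $t_{j+1}$ be the time $t>t_j$ at which $\min\{t-t_j,\tau(t)-\tau(t_j)\}=1$, or $+\infty$ if there is none. The counter $N(t)=\max\{j:t_j\le t\}$ satisfies, for $s\le t$,
$$N(t)\ge\int_0^t\min\Big\{1,\frac1{\varepsilon}\Big\}-1,\qquad N(t)-N(s)\le 1+\min\{t-s,\ \tau(t)-\tau(s)\}.\tag{3}$$

We say that (1) is *time-scale stable* if there are $C,\gamma>0$ such that, for every admissible $\varepsilon$ and every $X_0\in\mathcal H$,
$$\|X(t)\|\le Ce^{-\gamma N(t)}\|X_0\|,\qquad t\ge0.\tag{4}$$
For bounded $\varepsilon$ this is exponential decay in $t$, with no restriction on how fast $\varepsilon$ varies. We say that (1) is *destabilized by switching* if, for some periodic piecewise constant $\varepsilon$ taking two values, it has a solution with $\limsup_{t\to\infty}t^{-1}\log\|X(t)\|>0$.

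Our first result gives the exact stability region.

**Theorem 1.** *Suppose that $k<0$ or that $a\nu\ge1/10$; the latter holds for every $c$ when $a\ge1/10$. Then (1) is time-scale stable if and only if*
$$-\min\{1,a\}<k<1.\tag{5}$$
*If $k<-\min\{1,a\}$, then (1) is destabilized by switching.*

**Remark 2.** The exponential stability results of [1] concern constant $\varepsilon$ and $2-\sqrt3\le a\le2+\sqrt3$, $a\neq1$, and their hypotheses force $|k|<1/5$. These parameters satisfy (5), and Theorem 1 is sharp on that whole range of $a$. The lower bound in (5) is an effect of time variation: for $a=1/2$ and $-0.55<k<-0.5$, every constant $\varepsilon$ gives an exponentially stable system (Remark 13).

The remaining case is that of positive coupling and weak damping. There (5) is no longer sufficient, and we locate the loss of stability within a factor of four, uniformly in $a$ and $c$.

**Theorem 3.** *Let $0<k<1$.*

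*(i) If $k\le10\,a\nu$, then (1) is time-scale stable.*

*(ii) If $k\ge40\,a\nu$, then (1) is destabilized by switching.*

The usual way to handle an arbitrarily varying parameter is to find a common quadratic Lyapunov functional. Here none exists, however weak the coupling.

**Theorem 4.** *If $k\ne0$, there is no equivalent Hilbert norm on $\mathcal H$ that is nonincreasing along all solutions of (1) for every constant $\varepsilon>0$.*

For $|k|<\min\{1,a\}$ we use a sup-norm argument in the spirit of [8]. The main difficulty is the range $a\le k<1$. There we start from the work exchanged by the two equations, as in the theory of counterclockwise and negative imaginary systems [2, 13]. The heat equation in (1) is not negative imaginary, so this work can have the wrong sign. The new ingredient is Lemma 8, an estimate for the wave equation whose constants do not depend on the length of the time interval. It can therefore be rewritten on the clock $\tau$, where it becomes an integral quadratic constraint in the sense of [16].

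Section 2 contains the well-posedness and the sup-norm argument. Section 3 proves Theorem 3(i). Section 4 constructs the destabilizing functions $\varepsilon$ and completes the proofs of the three theorems. Open problems are collected in Section 5, and two inequalities for the heat transfer function are proved in Appendix A.

## 2 Well-posedness and stability for small coupling

Replacing $p$ by $p/d$, we assume that $d=1$ and $b=ck$. We set
$$y(t)=u(1,t),\qquad z(t)=c\,p(0,t),\qquad E(t)=\frac12\int_0^1(u_t^2+u_x^2)\,dx.$$
We use the norms $\|p\|_1^2=\int_0^1p_x^2\,dx+c\,p(0)^2$ and $\|X\|^2=2E+\|p\|_1^2$. Constants denoted by $C$ never depend on the function $\varepsilon$ or on the initial data.

### 2.1 Well-posedness

Finite energy solutions of the wave equation with $u(0,t)=0$ have the form
$$u(x,t)=\frac12\int_{t-1-x}^{t-1+x}g,\qquad\text{so that}\qquad y(t)=\frac12\int_{t-2}^tg,\qquad E(t)=\frac14\int_{t-2}^tg^2.\tag{6}$$
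Here $g$ is locally square integrable on $[-2,\infty)$, and $g(-1\pm x)=u_0'(x)\pm u_1(x)$ for $x\in(0,1)$. In particular, $y^2\le2E$. The boundary condition at $x=1$ reads
$$g(t)=\rho\,g(t-2)+(1-\rho)\,k\,z(t),\qquad \rho=\frac{a-1}{a+1}\in(-1,1).\tag{7}$$
Since $2\dot y(t)=g(t)-g(t-2)$, it follows that for almost every $t>0$
$$g(t)=kz(t)+(1-a)\dot y(t),\qquad g(t-2)=kz(t)-(1+a)\dot y(t),\qquad \dot E=-a\dot y^2+kz\dot y.\tag{8}$$

Let $S(\sigma)$ be the heat semigroup with boundary conditions $p_x(0)=cp(0)$ and $p_x(1)=0$. Its generator has eigenvalues $-\lambda_j$, $j\ge0$, with $j\pi<\sqrt{\lambda_j}<j\pi+\pi/2$. The $L^2$-normalized eigenfunctions $e_j$ are multiples of $\cos(\sqrt{\lambda_j}(1-x))$ and satisfy $|e_j|\le\sqrt2$. Moreover, $\|p\|_1^2=\sum_j\lambda_j(p,e_j)_{L^2}^2$. Hence
$$K(\sigma)=\sum_je^{-\lambda_j\sigma}e_j(1)\,e_j\qquad\text{satisfies}\qquad\|K(\sigma)\|_1\le C\sigma^{-3/4}e^{-\lambda_0\sigma/2}.\tag{9}$$

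The steady state with unit flux at $x=1$ is $\psi(x)=x+1/c$. Define $Y$ by $Y(\tau(t))=y(t)$. Duhamel's formula on the clock $\tau$ gives, for any constant $y_*$,
$$p(t)-y_*\psi=S(\tau(t))(p_0-y_*\psi)+\int_0^{\tau(t)}K(\tau(t)-\sigma)\,(Y(\sigma)-y_*)\,d\sigma.\tag{10}$$

The impulse response from $Y$ to $z$ is $h(\sigma)=c\,K(\sigma)(0)$. It is nonnegative by the maximum principle, and its Laplace transform is
$$H(s)=\Big(\cosh\sqrt s+\frac{\sqrt s}{c}\sinh\sqrt s\Big)^{-1}.\tag{11}$$
Thus $\int_0^\infty h=1$, and $H(i\theta)$ decays faster than any power of $|\theta|$. We shall also use
$$R(\sigma)=\int_\sigma^\infty h=c\,(S(\sigma)\psi)(0),\qquad\int_0^\infty R(\sigma)\cos(\theta\sigma)\,d\sigma=-\frac{\operatorname{Im}H(i\theta)}{\theta}.\tag{12}$$

By a solution of (1) we mean a function $X\in C([0,\infty);\mathcal H)$ satisfying (6), (7) and (10). For constant $\varepsilon$ this is the usual mild solution.

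**Proposition 5.** *For every admissible $\varepsilon$ and $X_0\in\mathcal H$, system (1) has a unique solution, and $\|X(t)\|\le Ce^{Ct}\|X_0\|$.*

*Proof.* On $[0,2]$, equations (6) and (7) give
$$y(t)=\frac12\int_{t-2}^0g+\frac\rho2\int_{-2}^{t-2}g+\frac{(1-\rho)k}2\int_0^tz,$$
where the first two terms are determined by the data. By (10), $z$ is a causal affine function of $y$, and $|z(t)|\le C\|p_0\|_1+\max_{[0,t]}|y|$. Picard iteration and Gronwall's lemma give a unique $y\in C([0,2])$, with $|y|\le C\|X_0\|$. Then (7), (9) and (10) give a continuous $X$ with $\|X(t)\|\le C\|X_0\|$ on $[0,2]$. We repeat the argument on successive intervals. ∎

**Remark 6.** If $\varepsilon\le\bar\varepsilon$, one may take $p_0\in L^2(0,1)$. Indeed, $|(S(\sigma)p_0)(0)|\le C\sigma^{-1/4}\|p_0\|_{L^2}$ and $\tau(t)\ge t/\bar\varepsilon$, so the contribution of $p_0$ to $z$ lies in $L^2(0,2)$. The same proof bounds $X(1)$ in $\mathcal H$. Hence (4) also gives exponential decay in $H^1_L\times L^2\times L^2$, with constants depending on $\bar\varepsilon$.

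### 2.2 A first stability condition

**Proposition 7.** *If $|k|<\min\{1,a\}$, then (1) is time-scale stable.*

*Proof.* The hypothesis is equivalent to $|\rho|+(1-\rho)|k|<1$. Let $0<\gamma<\lambda_0/2$ and $w(t)=e^{\gamma N(t)}$. Fix $t_*>0$ and set $M=\sup_{[0,t_*]}w|y|$. By (3) and (10), for $t\le t_*$,
$$w(t)|z(t)|\le C\|X_0\|+\kappa_\gamma M,\qquad\kappa_\gamma=e^\gamma\int_0^\infty h(\sigma)e^{\gamma\sigma}d\sigma.$$
For $t\ge2$, integration of (7) gives $y(t)=\rho y(t-2)+\frac{(1-\rho)k}{2}\int_{t-2}^tz$. Using (3) again, and Proposition 5 for $t\le2$, we obtain
$$M\le C\|X_0\|+e^{3\gamma}\big(|\rho|+(1-\rho)|k|\kappa_\gamma\big)M.$$
Since $\kappa_\gamma\to1$ as $\gamma\to0$, the coefficient of $M$ is less than one for small $\gamma$. Thus $w|y|\le C\|X_0\|$ on $[0,\infty)$.

By (3), (9) and (10), the same bound holds for $w\|p\|_1$. It holds for $w\sqrt E$ as well, because $e^{3\gamma}|\rho|<1$ and (7) implies
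$$\sqrt{E(t)}\le|\rho|\sqrt{E(t-2)}+C\max_{[t-2,t]}|z|.\qquad∎$$

## 3 Stability analysis for positive coupling

When $a\ge1$, Theorem 3(i) follows from Proposition 7. In this section we assume $0<a<1$ and $0<k<1$, and we normalize $\|X_0\|=1$.

### 3.1 The wave equation

The displacement $y$ can only change if energy is dissipated or the force $z$ changes. The next lemma quantifies this independently of the time elapsed.

**Lemma 8.** *For all $0\le s<t$,*
$$|y(t)-y(s)|\le\Big(2\int_s^t\dot y^2\Big)^{1/2}+\operatorname*{osc}_{[s,t]}z .$$

*Proof.* For $t-s\le2$ this follows from the Cauchy–Schwarz inequality. For $t-s>2$, equations (6) and (8) give
$$y(t)=\frac12\int_{t-2}^t\big(kz+(1-a)\dot y\big),\qquad y(s)=\frac12\int_s^{s+2}\big(kz-(1+a)\dot y\big).$$
Therefore
$$y(t)-y(s)=\frac k2\Big(\int_{t-2}^tz-\int_s^{s+2}z\Big)+\frac{1-a}2\int_{t-2}^t\dot y+\frac{1+a}2\int_s^{s+2}\dot y.$$
The first term is bounded in modulus by $\operatorname{osc}_{[s,t]}z$. The other two form a convex combination of integrals of $\dot y$ over subintervals of $[s,t]$ of length $2$, and we apply the Cauchy–Schwarz inequality to each. ∎

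### 3.2 The heat equation

Fix $t_*>0$. Restrict $Y$ to $[0,\tau(t_*)]$ and extend it to $\mathbb R$ by the constants $y(0)$ and $y(t_*)$. By a change of variables, $Y$ is absolutely continuous, and $\mu=Y'\in L^1(\mathbb R)$ satisfies $\mu(\tau(t))=\varepsilon(t)\dot y(t)$ for almost every $t<t_*$.

Extend $h$ and $R$ by zero to negative arguments. Formula (10) with $y_*=y(0)$ and an integration by parts show that $z(t)=Z(\tau(t))$ for $t\le t_*$, where
$$Z=Y+f-R*\mu,\qquad Z'=f'+h*\mu,\qquad f(\sigma)=c\,\big(S(\sigma)(p_0-y(0)\psi)\big)(0).\tag{13}$$
Since $\sum_j\lambda_j^{-1}<\infty$,
$$\sup|f|+\int_0^\infty|f'|\le C\sum_j|(p_0-y(0)\psi,e_j)_{L^2}|\le C.\tag{14}$$
Define
$$D=\int_0^{t_*}\dot y^2\,dt,\qquad B=\|h*\mu\|_{L^2(\mathbb R)}^2,\qquad M=\max_{[0,t_*]}|y|.$$

**Lemma 9.** *With $C$ independent of $t_*$,*
$$\nu\int_0^{t_*}(z-y)\,\dot y\,dt\le\frac{16}{161}D-\frac B{210}+C\,(1+\sqrt D+M).$$

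*Proof.* By (13), the integral on the left equals $\int f\mu+G$, where $G=-\int(R*\mu)\mu$. Integration by parts and (14) give $|\int f\mu|\le CM$. Symmetrizing the kernel and using (12), we find
$$G=-\frac12\iint R(|\sigma-\sigma'|)\mu(\sigma)\mu(\sigma')\,d\sigma\,d\sigma'=\frac1{2\pi}\int_{\mathbb R}\frac{\operatorname{Im}H(i\theta)}\theta|\hat\mu(\theta)|^2d\theta.$$
Lemma 14 and Plancherel's identity then yield
$$\nu G\le\frac{J-25B}{210},\qquad J=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat\mu(\theta)|^2}{1+\theta^2/400}\,d\theta.\tag{15}$$

We estimate $J$ by means of Lemma 8. For $\ell>0$ and $\sigma\in\mathbb R$, let $D_{\sigma,\ell}$ be the integral of $\dot y^2$ over $\{t\in[0,t_*]:\sigma\le\tau(t)\le\sigma+\ell\}$. With $f'$ extended by zero, Lemma 8 and (13) give
$$|Y(\sigma+\ell)-Y(\sigma)|\le\sqrt{2D_{\sigma,\ell}}+\int_\sigma^{\sigma+\ell}\big(|f'|+|h*\mu|\big).$$
Fubini's theorem gives $\int_{\mathbb R}D_{\sigma,\ell}\,d\sigma=\ell D$, whatever the function $\varepsilon$. By Young's convolution inequality and (14),
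$$\|Y(\cdot+\ell)-Y\|_{L^2(\mathbb R)}\le\sqrt\ell\,\big(\sqrt{2D}+C\big)+\ell\sqrt B.$$

Now take the $L^2$ norm in $\ell$ for the probability measure $20e^{-20\ell}d\ell$. Its first two moments are $1/20$ and $1/200$, and
$$\int_0^\infty\frac{|e^{i\theta\ell}-1|^2}{\theta^2}\,20e^{-20\ell}d\ell=\frac1{200}\cdot\frac1{1+\theta^2/400}.$$
We obtain $\sqrt J\le\sqrt{20D}+C+\sqrt B$, and hence
$$J\le\frac{24}{23}\big(\sqrt{20D}+C\big)^2+24B.$$
Inserting this in (15) proves the lemma, since $\frac{24}{23}\cdot\frac{20}{210}=\frac{16}{161}$. ∎

### 3.3 The coupled system

**Proposition 10.** *If $k\le10a\nu$, then*
$$\sup_{t\ge0}\|X(t)\|\le C,\qquad\sum_{j:\ t_{j+1}<\infty}\Big(\operatorname*{osc}_{[t_j,t_{j+1}]}y\Big)^2\le C.$$

*Proof.* By (8),
$$\frac d{dt}\Big(E-\frac k2y^2\Big)=-a\dot y^2+k(z-y)\dot y,$$
and $E-\frac k2y^2\ge(1-k)E$. We integrate on $[0,t_*]$ and apply Lemma 9. Since $k/\nu\le10a$, we get
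$$(1-k)E(t_*)+\frac a{161}D+\frac{k}{210\nu}B\le C(1+\sqrt D+M).$$
Thus $E(t_*)+D+B\le C(1+M)$. This holds for every $t_*$, and $M$ is nondecreasing in $t_*$, so
$$M^2\le2\max_{[0,t_*]}E\le C(1+M).$$
Consequently $M$, $E$, $D$ and $B$ are bounded independently of $t_*$. By (9) and (10), so is $\|p\|_1$.

Let $I=[t_j,t_{j+1}]\subset[0,t_*]$. Either $I$ or $\tau(I)$ has length one. We use the Cauchy–Schwarz inequality in the first case, and Lemma 8 with (13) in the second. In both cases,
$$\operatorname*{osc}_Iy\le\Big(2\int_I\dot y^2\Big)^{1/2}+\int_{\tau(I)}|f'|+\Big(\int_{\tau(I)}|h*\mu|^2\Big)^{1/2}.$$
The sum of the squares is at most $C(D+1+B)\le C$. We conclude by letting $t_*\to\infty$. ∎

It remains to pass from summability to decay, in the manner of Datko's theorem [5].

**Proof of Theorem 3(i).** Let $n,l$ be positive integers, and suppose that $t_{4nl}<\infty$. Divide the first $4nl$ intervals $[t_j,t_{j+1}]$ into $n$ blocks of $4l$ consecutive intervals. By Proposition 10 and the Cauchy–Schwarz inequality, the oscillation of $y$ on some block $[t_i,t_{i+4l}]$ is at most $C\sqrt{l/n}$. Put
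$$y_*=y(t_i),\qquad\bar t=t_{i+4l},\qquad\eta=\sqrt{l/n}+e^{-2\lambda_0l}+|\rho|^l.$$
The constants below do not depend on $n$ or $l$.

Formula (10), started at $t_i$, gives $\|p(t)-y_*\psi\|_1\le C\eta$ on $[t_{i+2l},\bar t\,]$. In particular $|z-y_*|\le C\eta$ on this interval, whose length is at least $2l$. Iterating (7) $l$ times, we find
$$\|g-ky_*\|_{L^2(\bar t-2,\bar t)}\le C\eta.$$
Hence $|y(\bar t)-ky_*|\le C\eta$. Since also $|y(\bar t)-y_*|\le C\eta$ and $k<1$, we deduce $|y_*|\le C\eta$. It follows that $\|X(\bar t)\|\le C\eta$.

Translates of admissible functions are admissible, so Proposition 10 can be restarted at $\bar t$. It gives $\|X(t_{4nl})\|\le C\eta$. Choose first $l$ and then $n$ so that $C\eta\le1/2$; this choice does not depend on $\varepsilon$. Restarting at $t_{4nl},t_{8nl},\dots$, and using Proposition 10 after the last such time before $t$, we obtain (4) with $\gamma=(\log2)/(4nl)$. ∎

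## 4 Destabilization by switching

We let the heat equation be alternately very fast and very slow, so that the two components exchange their roles, as the variables do in [7]. In the limit, one component evolves while the other is frozen. Define
$$\mathcal P(T)(u_0,u_1,p_0)=(u_0,u_1,p_T),\qquad p_T=u_0(1)\psi+S(T)\big(p_0-u_0(1)\psi\big).$$
Let $\mathcal W(L)$ be the operator that keeps $p$ fixed and solves (6)–(7) during a time $L$ with the constant $z=cp(0)$.

Given $L,T>0$ and a small $\delta>0$, let $\varepsilon_\delta$ be the $L$-periodic function equal to $\delta$ on $[0,\delta T)$ and to $1/\delta$ on $[\delta T,L)$. Let $\mathcal M_\delta:X_0\mapsto X(L)$ be the corresponding period map.

**Lemma 11.** *As $\delta\to0$, $\mathcal M_\delta\to\mathcal W(L)\mathcal P(T)$ in operator norm.*

*Proof.* All estimates below are uniform for $\|X_0\|\le1$, with constants depending on $L$ and $T$. By Proposition 5, $X$ is bounded on $[0,L]$ and $\dot y$ is bounded in $L^2(0,L)$. Hence $|y-y(0)|\le C\sqrt\delta$ on $[0,\delta T]$.

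For $t\in[\delta T,L]$ we have $T\le\tau(t)\le T+\delta L$. Formulas (9) and (10) give
$$\|p(t)-p_T\|_1\le C\|S(\tau(t))-S(T)\|_{\mathcal L(H^1)}+C\delta^{1/2}+C\delta^{1/4}.$$
This tends to zero because $S$ is norm continuous at $T>0$. Therefore $z\to cp_T(0)$ in $L^2(0,L)$, and (7) gives the convergence of $g$ in $L^2(-2,L)$. ∎

For an integer $n\ge1$ and real $\lambda$ with $|\lambda|>e^{-\lambda_0T}$, set
$$s_T(\lambda)=\sum_{j\ge0}\lambda^{-j}\int_{jT}^{(j+1)T}h,\qquad\Delta(\lambda)=\lambda-\rho^n-(1-\rho^n)\,k\,s_T(\lambda).$$

**Lemma 12.** *Let $L=2n$ and $r>\max\{|\rho|^n,e^{-\lambda_0T}\}$. If $\Delta(-r)>0$, then $\mathcal M_\delta$ has an eigenvalue of modulus greater than $r$ for all small $\delta$.*

*Proof.* Identify the wave component with $g\in L^2(-2,0)$. By (7), the operator $\mathcal M=\mathcal W(2n)\mathcal P(T)$ acts as
$$(g,p_0)\longmapsto\big(\rho^ng+(1-\rho^n)\,kc\,p_T(0),\ p_T\big).$$
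It is a compact perturbation of $\operatorname{diag}(\rho^n,0)$. Its spectrum outside $\{0,\rho^n\}$ therefore consists of isolated eigenvalues of finite algebraic multiplicity.

Since $\Delta(\lambda)\to-\infty$ as $\lambda\to-\infty$, the function $\Delta$ has a zero $\lambda<-r$. Take $g\equiv1$, so that $u_0(1)=1$, and
$$p_0=(\lambda-S(T))^{-1}(I-S(T))\psi.$$
Then $p_T=\lambda p_0$. The Neumann series and (12) give $cp_T(0)=s_T(\lambda)$. Thus $(g,p_0)$ is an eigenvector of $\mathcal M$ with eigenvalue $\lambda$.

Any neighbourhood of an isolated eigenvalue of finite algebraic multiplicity contains an eigenvalue of every operator sufficiently close in norm [9, Chapter IV, §3.5]. Lemma 11 completes the proof. ∎

If this lemma applies with $r=1$, the real or imaginary part of an eigenvector of $\mathcal M_\delta$ shows that (1) is destabilized by switching.

**Proof of Theorem 1.** Condition (5) is sufficient by Proposition 7 when $k<0$, and by Theorem 3(i) when $k>0$ and $10a\nu\ge1$.

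If $k=1$, then $(x,0,\psi)$ is a nonzero equilibrium. If $k>1$, the equation $s\coth s+as=kH(s)$ has a root $s>0$, by the intermediate value theorem. For $\varepsilon\equiv1$, separation of variables then gives a solution with $u=e^{st}\sinh(sx)$. In both cases (4) fails.

Let $k\le-\min\{1,a\}$ and fix $r\in(|\rho|,1]$. We have $s_T(-r)\to1$ as $T\to\infty$. If $a\le1$, take $n=1$. Since $(1-\rho)a=1+\rho$,
$$\Delta(-r)\longrightarrow1-r+(1-\rho)(|k|-a)\qquad(T\to\infty).$$
If $a>1$, then $\Delta(-r)\to|k|-r$ as $n,T\to\infty$.

When $k<-\min\{1,a\}$, the relevant limit is positive for $r=1$. Hence (1) is destabilized by switching.

When $k=-\min\{1,a\}$, the limit is positive for every $r\in(|\rho|,1)$. On the other hand, for $T\ge1$ both clocks advance by at least one in each period, so $N(jL)\ge j$. Estimate (4) would then bound the spectral radius of every such $\mathcal M_\delta$ by $e^{-\gamma}$. This contradicts Lemma 12 for $r>e^{-\gamma}$. ∎

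**Proof of Theorem 3(ii).** Take $n=1$ and $T=\pi/25$. The Fourier series of the square wave has bounded partial sums, so
$$s_T(-1)=\int_0^\infty h(\sigma)\operatorname{sgn}(\sin25\sigma)\,d\sigma=-\frac4\pi\sum_{j\ge1\text{ odd}}\frac{\operatorname{Im}H(25ji)}j.$$
Lemma 15 gives $-s_T(-1)>1/(40\nu)$. For $k\ge40a\nu$ it follows that
$$\Delta(-1)=(1-\rho)\big(-a-k\,s_T(-1)\big)>0,$$
and Lemma 12 applies with $r=1$. ∎

**Proof of Theorem 4.** Suppose that such a norm exists, with inner product $\langle\cdot,\cdot\rangle$. Every $\mathcal M_\delta$ is a contraction for it, hence so is $\mathcal W(L)\mathcal P(T)$. Letting $L\to0$ or $T\to0$, we see that $\mathcal P(T)$ and $\mathcal W(L)$ are contractions. As $T\to\infty$ and $L\to\infty$, they converge respectively to the projections
$$(u_0,u_1,p)\mapsto(u_0,u_1,u_0(1)\psi),\qquad(u_0,u_1,p)\mapsto(kc\,p(0)\,x,\,0,\,p).$$
These projections are contractive, and therefore orthogonal.

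Write $e=(x,0,0)$ and identify $p$ with $(0,0,p)$. Orthogonality of ranges and kernels gives, for all $p\in H^1(0,1)$,
$$\langle e+\psi,p\rangle=0,\qquad\langle kc\,p(0)\,e+p,\ e\rangle=0.$$
Thus $\langle p,\psi\rangle=k\langle e,e\rangle\,c\,p(0)$. Taking $p=S(\sigma)\psi$ and using $R(0)=1$, we get $\langle S(\sigma)\psi,\psi\rangle=\langle\psi,\psi\rangle R(\sigma)$.

The semigroup $S$ is a restriction of $\mathcal P$, so its generator $A$ is dissipative for this inner product. With $q=(i\theta-A)^{-1}\psi$, formula (12) yields
$$-\langle\psi,\psi\rangle\frac{\operatorname{Im}H(i\theta)}\theta=\operatorname{Re}\langle q,\psi\rangle=-\operatorname{Re}\langle q,Aq\rangle\ge0.$$
This contradicts $\operatorname{Im}H(25i)>0$, proved in Lemma 15. ∎

**Remark 13.** For constant $\varepsilon$, the loop transfer function is $kH(\varepsilon s)/(s\coth s+as)$, and $|H|\le1$ on the imaginary axis. If $a=1/2$, the denominator at $s=i\omega$ equals $\omega\cot\omega+i\omega/2$. Its modulus is at least $0.55$, as the real part shows for $|\omega|\le1.1$ and the imaginary part otherwise. Both subsystems are stable, so for $|k|<0.55$ the $L^2$ small-gain theorem gives $y,z\in L^2(0,\infty)$. By (7), (9) and (10), $X\in L^2(0,\infty;\mathcal H)$. A semigroup with square integrable orbits is exponentially stable [5], which proves the last claim of Remark 2.

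## 5 Conclusions and open problems

We have determined the couplings for which (1) is stable under arbitrary variations of the time scale, provided that $k<0$ or $a(1+2/c)\ge1/10$. Since the constants in (4) do not depend on $\varepsilon$, the estimate also applies to any solution of a nonlinear model in which $\varepsilon$ is a positive continuous function of time and of the state.

For $a(1+2/c)<1/10$ the classification is incomplete: we do not decide the values $k<1$ with $10a\nu<k<40a\nu$. Lemma 12 gives instability whenever $k\sup_{T>0}(-s_T(-1))>a$, and it is natural to ask whether this is the exact boundary.

Two other questions remain. Our destabilizing functions take one very small and one very large value, and the stability region for $\varepsilon$ confined to a prescribed compact interval is not determined here. Also, if $\varepsilon$ depends on both $x$ and $t$, the heat equation no longer has a single clock, and the Fourier argument of Section 3 does not apply.

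## Appendix A. Inequalities for the heat transfer function

Put $m=1/c$, so that $\nu=1+2m$, and let $V(\theta)=\operatorname{Im}(1/H(i\theta))$. Then $\operatorname{Im}H(i\theta)=-V(\theta)|H(i\theta)|^2$. With $\omega=\sqrt{2|\theta|}$, formula (11) gives
$$|H(i\theta)|^{-2}=\frac{\cosh\omega+\cos\omega}2+m\,\omega\,\frac{\sinh\omega-\sin\omega}2+m^2\omega^2\,\frac{\cosh\omega-\cos\omega}4 .$$
Expanding this identity and $1/H$ in power series, we obtain
$$|H(i\theta)|^{-2}=\sum_{n\ge0}b_n\frac{(4\theta^2)^n}{(4n)!},\qquad\frac{V(\theta)}\theta=\sum_{n\ge0}(-1)^nv_n\theta^{2n},\tag{16}$$
where
$$b_n=1+4nm+2n(4n-1)m^2,\qquad v_n=\frac{1+(4n+2)m}{(4n+2)!}.$$
For $n\ge1$ we have
$$b_n\ge\nu\,(1+(4n-2)m)\ge\nu^2.\tag{17}$$

**Lemma 14.** *For all $c>0$ and real $\theta\ne0$,*
$$\nu\,\frac{\operatorname{Im}H(i\theta)}\theta\le\frac1{210}\Big(\frac1{1+\theta^2/400}-25\,|H(i\theta)|^2\Big).$$

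*Proof.* Let $\xi=\theta^2/400$. The claim is equivalent to
$$F:=\frac{|H(i\theta)|^{-2}-25(1+\xi)}{210}+\nu(1+\xi)\frac{V(\theta)}\theta\ge0.$$

For $n\ge4$, the coefficient of $\theta^{2n}$ in the last term is $(-1)^n\nu(v_n-v_{n-1}/400)$, and $0<v_n\le v_{n-1}/400$. By (17) and the inequality $4n(4n-1)\le4^n$, its modulus is at most
$$\frac{\nu v_{n-1}}{400}\le\frac{b_n}{400\,(4n-2)!}\le\frac{4^nb_n}{400\,(4n)!}.$$
Hence all coefficients of $F$ of degree at least four in $\xi$ are positive.

We compute the first four coefficients from (16) and round them down. This gives $F\ge F_0+mF_1+m^2F_2$, with
$$
\begin{aligned}
F_0&=0.38+\xi\,(0.14-0.21\xi+0.08\xi^2),\\
F_1&=2-1.2\xi-1.5\xi^2+\xi^3,\\
F_2&=2-3\xi+2\xi^2.
\end{aligned}
$$
The quadratics appearing in $F_0$ and $F_2$ have negative discriminant. Finally, $F_1\ge(\xi-1.32)^2(\xi+1.14)\ge0$ for $\xi\ge0$. ∎

**Lemma 15.** *For all $c>0$,*
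$$\nu\operatorname{Im}H(25i)\ge0.0215,\qquad\frac{4\nu}\pi\sum_{j\ge1\text{ odd}}\frac{\operatorname{Im}H(25ji)}j>\frac1{40}.$$

*Proof.* Summing (16) at $\theta=25$ gives
$$-V(25)\ge6.57+79.2\,m,\qquad|H(25i)|^{-2}\le295+2080\,m+7351\,m^2.$$
Therefore
$$\nu\operatorname{Im}H(25i)\ge\frac{6.57+92\,m+158.4\,m^2}{295+2080\,m+7351\,m^2}\ge0.0215,$$
where the last inequality holds coefficient by coefficient.

For the higher harmonics we use (16) and (17). At $\theta=75$, the terms $2\le n\le5$ give $|H(75i)|^{-2}\ge50900\,\nu^2$, so $\nu|H(75i)|\le1/225$. At $\theta=25j$, the term $n=4$ gives $|H(25ji)|^{-2}\ge1.86\,j^8\nu^2$, so $\nu|H(25ji)|\le0.74\,j^{-4}$. Since $\sum_{j\ge5\text{ odd}}j^{-5}<0.00042$,
$$\nu\sum_{j\ge3\text{ odd}}\frac{|H(25ji)|}j\le\frac1{675}+0.74\cdot0.00042<0.0018.$$
The result follows from $\frac4\pi(0.0215-0.0018)>\frac1{40}$. ∎
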